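# Composable Quantum Recovery: Making Information Budgets Add Along a Reverse Diffusion Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-calibrated quantum diffusion gives each reverse step a recovery budget: the Holevo information $\Delta_t$ erased by the matching forward step. These budgets sum to the total loss $\Delta_{\rm tot}$, yet the available trace-distance guarantee for $T$ composed steps grows like $\sqrt{T\Delta_{\rm tot}}$. We ask whether recovery errors can be made to add as the budgets do. Along depolarization they can, and the ordinary Petz map meets every block budget. Under amplitude damping, a chain of standard universal recovery maps can meet every local budget while its endpoint error tends to one and $\Delta_{\rm tot}$ tends to zero. Our main result is a predictor–corrector recovery channel that prevents this failure for every forward process. On an arbitrary imperfect input, it increases a squared Bures-type error by only $O(\Delta_t\log(1/\Delta_t))$ for small $\Delta_t$, with no dependence on dimension or spectra. We prove that this rate is optimal among all recovery channels and that the logarithm is absent classically. The endpoint bound then depends on $T$ through $\sqrt{\log T}$, and is independent of the grid along any fixed Lindblad evolution.

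## 1 Introduction

A diffusion model undoes a long forward process by composing many short reverse steps. Classically, the chain rule for relative entropy makes the errors of these steps add, so refining the time grid does not weaken the guarantee.

Qian et al. (2026) calibrate quantum diffusion by the decrements

$$\Delta_t=I(X{:}Q_{t-1})-I(X{:}Q_t)$$

of a labeled ensemble. For each step, one label-independent channel has expected log-fidelity loss at most $\Delta_t$. Their blockwise corollary gives the same guarantee for a block of steps, using a separate channel for each block. When the one-step channels are composed, their endpoint certificate sums one trace error per step. On their equal-information grid, this sum is of order $\sqrt{T\Delta_{\rm tot}}$.

The difficulty is that a recovery theorem concerns the exact forward state, whereas a reverse step receives the imperfect output of its predecessor. This suggests a question: **is there a recovery channel that adds only its own budget to the error it inherits?**

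There is one, up to a logarithm that cannot be removed. It applies a recovery map, occasionally re-noises the result, and recovers again.

Our contributions are:

- **Success and failure of the standard maps.** Along depolarization, the ordinary Petz chain meets all block budgets, and the universal-recovery chain meets them within a factor of two. Under amplitude damping, the latter can have maximal error at vanishing total loss.
- **A dimension-free chain rule for recovery.** An explicit channel, built from data local to one step, adds $O(\Delta_t\log(1/\Delta_t))$ to any inherited error. A single memoryless chain then recovers all blocks simultaneously.
- **A matching converse.** For some two-state ensembles, every channel adds $\Omega(\Delta_t\log(1/\Delta_t))$.

## 2 Related work

Recoverability bounds originate with Petz (1986) and Fawzi and Renner (2015). The universal map is due to Junge et al. (2018). Sutter et al. (2017) strengthened its guarantee, and Buscemi et al. (2016) treated ensembles. These results evaluate recovery on the exact channel output. The relative-entropy chain rules of Fang et al. (2020) and Gasbarri and Hoogsteder-Riera (2025) compare two given channels, whereas we must construct one.

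Li and Winter (2018) asked for recovery maps compatible with composition. Rotated Petz maps compose when all steps use the same angle (Wilde, 2015); see Vardhan et al. (2023) for multi-step applications. One random angle shared by all steps therefore meets every block budget. Our problem concerns memoryless chains, which have no shared variable, as in the Markov kernels of Qian et al. Freezing a well-chosen angle handles one prescribed block, but does not certify the others.

Two kinds of bound were available for memoryless chains. The first sums one-step trace errors, as in Sang and Hsieh (2024) and Qian et al. The second uses the ordinary Petz map, which composes exactly. Yang (2026) bounds its squared error by the entropy loss times a coefficient that grows with eigenvalue counts or logarithms of inverse eigenvalues. Our bound needs neither a factor $T$ nor such a coefficient.

We use Yang's two-boundary identity for relative-entropy loss and include a short derivation. Predictor–corrector sampling comes from classical diffusion (Song et al., 2021), including correctors that combine forward and reverse transitions (Campbell et al., 2022). To our knowledge, the corrector below, its chain rule, and the converse are new.

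The ordinary Petz map violates the one-step fidelity bound in general (Bhattacharya, 2023). That work also obtains special cases from log-convexity. Our depolarizing proof takes a related route, through the distributions of Nussbaum and Szkoła (2009).

## 3 Budget composition for the standard recovery maps

All spaces are finite-dimensional and logarithms are natural. Write $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$, and let $W_{1,\rm tr}$ be the Wasserstein distance with cost $\frac12\|\rho-\omega\|_1$.

Fix a reference state $\sigma$ and a channel $\mathcal N$. For states, a prime denotes the image under $\mathcal N$. If $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, put

$$\Delta(\rho)=D(\rho\|\sigma)-D(\rho'\|\sigma').$$

The rotated Petz maps and their universal average are

$$\mathcal R^s(X)=\sigma^{\frac12-is}\,\mathcal N^\dagger\big(\sigma'^{-\frac12+is}X\sigma'^{-\frac12-is}\big)\,\sigma^{\frac12+is},\qquad 
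\mathcal R^{\rm U}=\int_{\mathbb R}\frac\pi2\operatorname{sech}^2(\pi s)\,\mathcal R^s\,ds .$$

The ordinary Petz map is $\mathcal R^0$. Junge et al. (2018) prove $-2\log F(\rho,\mathcal R^{\rm U}(\rho'))\le\Delta(\rho)$.

Powers are taken on supports. We extend each recovery map to all inputs by first applying $X\mapsto\Pi X\Pi+\operatorname{Tr}[(1-\Pi)X]\sigma'$, where $\Pi$ projects onto $\operatorname{supp}\sigma'$.

Now let channels $\mathcal N_1,\dots,\mathcal N_T$ on one space act on a finite ensemble, with $\rho_{x,t}=\mathcal N_t(\rho_{x,t-1})$. Step $t$ uses the reference $\bar\rho_{t-1}=\sum_xp_x\rho_{x,t-1}$, so that $\Delta_t=\sum_xp_x\Delta(\rho_{x,t-1})$. For $r<t$, write

$$\Delta_{r:t}=\Delta_{r+1}+\dots+\Delta_t,\qquad \mathcal R_{r:t}=\mathcal R_{r+1}\circ\dots\circ\mathcal R_t,\qquad \Delta_{\rm tot}=\Delta_{0:T}.$$

Let $\mu_t=\sum_xp_x\delta_{\rho_{x,t}}$, and let $\nu_0$ be the image of a terminal law $\nu_T$ under the reverse chain.

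**Theorem 1 (Budgets add along depolarization).** *Let $\rho_{x,t}=\lambda_t\rho_x+(1-\lambda_t)\mathbb I/d$, with $1=\lambda_0>\dots>\lambda_T\ge0$ and depolarizing steps $\mathcal N_t$. For every ensemble and all $r<t$,*

$$-2\sum_xp_x\log F\big(\rho_{x,r},\mathcal R^0_{r:t}(\rho_{x,t})\big)\le\Delta_{r:t}.$$

*The chain $\mathcal R^{\rm U}_{r:t}$ satisfies the same inequality with $2\Delta_{r:t}$ on the right.*

Thus, on the path studied by Qian et al., their blockwise channels can all be taken from one chain, with no rotation. They also propose extending the calibration to other noise, including amplitude damping. There the standard maps behave differently.

**Theorem 2 (Failure of the universal-recovery chain).** *There is a sequence of finite ensembles and $T$-step forward processes, with $T\to\infty$, such that:*

1. *every step is a tensor power of an amplitude-damping channel between two levels;*
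2. *$\Delta_{\rm tot}\le T^{-1/2+o(1)}$;*
3. *the chain $\mathcal R^{\rm U}_{0:T}$, started from $\nu_T=\mu_T$, has $W_{1,\rm tr}(\mu_0,\nu_0)\to1$.*

Every step of this chain meets its budget. The example uses Zeno dragging (Aharonov and Vardi, 1980): damping a slowly changing mode moves a state a long way while erasing little information. The independent rotation angles average out, and the reverse chain leaves the state where the forward process put it.

## 4 Beyond one-step recovery: a chain rule for imperfect inputs

We measure inherited error by the clipped Bures divergence

$$\mathsf B(\rho,\omega)=\sup_{Y\ge\frac12}\big\{2-\operatorname{Tr}\rho Y^{-1}-\operatorname{Tr}\omega Y\big\}.$$

It obeys data processing, and

$$1-F\le\mathsf B\le2(1-F). \tag{1}$$

The corrector uses the rotated forward channels

$$\mathcal N^s(X)=\sigma'^{-is}\,\mathcal N(\sigma^{is}X\sigma^{-is})\,\sigma'^{is}.$$

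For $\eta\in(0,1]$, set $\epsilon=1/(12+\log(1/\eta))$ and

$$m_0(s)=\frac{\pi\epsilon}4\operatorname{sech}^4\frac{\pi s}2,\qquad 
m_1(s)=\pi\operatorname{sech}^2(\pi s)\big[\operatorname{sech}(\pi s)+\epsilon+2\epsilon\operatorname{sech}^2(\pi s)\big].$$

Their integrals are $M_0=2\epsilon/3$ and $M_1=\pi/2+14\epsilon/3$. With $q=M_0/M_1$, define

$$\bar{\mathcal N}=\frac1{M_0}\int m_0\,\mathcal N^s\,ds,\qquad
\bar{\mathcal R}=\frac1{M_1}\int m_1\,\mathcal R^s\,ds,\qquad
\mathcal C^\eta=(1-q)\sum_{k\ge0}q^k(\bar{\mathcal R}\bar{\mathcal N})^k\bar{\mathcal R}.$$

The channel $\mathcal C^\eta$ recovers once, then performs a geometric number of rounds of re-noising and recovery. The mean number of extra rounds is below $0.03$. The channel depends only on $(\sigma,\mathcal N,\eta)$ and sends $\sigma'$ to $\sigma$.

If $\mathcal N$ has Kraus operators $K_j$, let $a=1-\sum_j|\operatorname{Tr}\sigma K_j|^2\in[0,1]$ be its entanglement infidelity.

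**Theorem 3 (Recovery chain rule).** *Let $c_\eta=31+3\log(1/\eta)$.*

1. *For every state $\rho$ supported in $\operatorname{supp}\sigma$ and every input state $\omega$,*
$$\mathsf B\big(\rho,\mathcal C^\eta(\omega)\big)\le\mathsf B(\rho',\omega)+c_\eta\,\Delta(\rho)+\eta .$$
2. *For every ensemble with average $\sigma$ and Holevo loss $\Delta$, and all input states $\omega_x$,*
$$\sum_xp_x\mathsf B\big(\rho_x,\mathcal C^\eta(\omega_x)\big)\le\sum_xp_x\mathsf B(\rho_x',\omega_x)+c_\eta\,\Delta+\eta a .$$

The inherited error has coefficient exactly one, so these inequalities telescope. Part 1 also allows an unrelated reference state at each step.

For a diffusion chain, let $a_t$ be the entanglement infidelity of step $t$, and let $a_{r:t}=a_{r+1}+\dots+a_t$. Define $\mathcal C_t$ by taking $\eta=\Delta_t/(\Delta_t+a_t)$. If $\Delta_t=0$, take any limit point of $\mathcal C^\eta$ as $\eta\to0$. Put

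$$\Phi(\Delta,a)=\Delta\big[32+3\log(1+a/\Delta)\big],\qquad\Phi(0,a)=0 .$$

**Corollary 4 (Simultaneous block and endpoint bounds).** *For every ensemble, every forward process, and all $r<t$,*

$$\sum_xp_x\big[1-F\big(\rho_{x,r},\mathcal C_{r:t}(\rho_{x,t})\big)\big]\le\Phi(\Delta_{r:t},a_{r:t}).$$

*Moreover,*

$$W_{1,\rm tr}(\mu_0,\nu_0)\le W_{1,\rm tr}(\mu_T,\nu_T)+\sqrt{2\Phi(\Delta_{\rm tot},a_{0:T})}.$$

*One always has $a_{0:T}\le T$. If the steps partition an evolution generated by Lindbladians $\mathcal L_\tau$, then $a_{0:T}\le\frac12\int\|\mathcal L_\tau\|_\diamond\,d\tau$ for every grid.*

On the examples of Theorem 2, the corrected chain has endpoint error at most $T^{-1/4+o(1)}$, while the error of the standard chain tends to one.

## 5 The optimal cost of composability

For an ensemble $\mathcal E$ and a channel $\mathcal N$, define the least error that a reverse step must be allowed to add:

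$$\mathsf c(\mathcal E,\mathcal N)=\inf_{\mathcal R\ {\rm CPTP}}\ \sup_{(\omega_x)}\ \sum_xp_x\big[\mathsf B(\rho_x,\mathcal R(\omega_x))-\mathsf B(\rho_x',\omega_x)\big].$$

Here $\mathcal R$ may depend on the entire ensemble.

**Theorem 5 (The logarithm is necessary and quantum).** *As $\delta\to0$,*

$$\sup\{\mathsf c(\mathcal E,\mathcal N):\ \Delta\le\delta\}=\Theta\big(\delta\log(1/\delta)\big).$$

*The lower bound is witnessed by two equiprobable states in dimension $O(\log(1/\delta))$. It also holds with $2(1-F)$ in place of $\mathsf B$. For classical ensembles and channels, $\mathsf c\le2\Delta$.*

The triangle inequality alone gives $\mathsf c=O(\sqrt\Delta)$. Theorem 5 identifies the true worst-case order and shows that the predictor–corrector attains it.

## 6 Discussion and conclusion

Meeting a one-step information budget does not control a reverse chain. Depolarization hides this problem for Petz-type maps, because it preserves the eigenbases of both the state and its reference. For general noise, a reverse step must also respond well to the errors it receives.

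Occasional re-noising provides this property at an optimal logarithmic overhead. The information clock therefore controls the composed error for arbitrary forward channels. For learned reverse models, $\mathcal C_t$ is a target channel whose local guarantee survives composition.

## Appendix A. Rotated dilations and depolarizing chains

### A.1 Rotated dilations

Let $U$ be a Stinespring isometry of $\mathcal N$ with environment $E$. We suppress identity operators on $E$. For a state $\tau$, put

$$V_\tau(z)=\tau'^{-z}U\tau^z .$$

Then $\mathcal N^{s\dagger}(X)=V_\sigma^\dagger XV_\sigma$ at $z=is$. At $z=\frac12+is$,

$$\mathcal R^s(X)=V_\sigma^\dagger XV_\sigma,\qquad\mathcal R^{s\dagger}(X)=\operatorname{Tr}_E V_\sigma XV_\sigma^\dagger .$$

On the relevant supports, $V_\tau^\dagger V_\tau=1$ when $\operatorname{Re}z=0$, and $\operatorname{Tr}_EV_\tau V_\tau^\dagger=1$ when $\operatorname{Re}z=\frac12$.

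### A.2 Proof of the depolarizing composition theorem

Fix a label and renumber the block as $0,\dots,T$. Write $\rho_t$ for its state and $\sigma_t$ for the average. By continuity, we may assume that $\rho_0$ and $\sigma_0$ have the same support. There are time-independent rank-one spectral projections with

$$\rho_t=\sum_i\alpha_{i,t}P_i,\qquad\sigma_t=\sum_j\beta_{j,t}\Pi_j .$$

Set $O_{ij}=\operatorname{Tr}P_i\Pi_j$, $b_t=\lambda_t/\lambda_{t-1}$, and

$$\pi_t(kl|ij)=b_t\delta_{ik}\delta_{jl}+(1-b_t)O_{kl}/d .$$

This is a Markov kernel, and $\mathcal N_t^\dagger(P_k\Pi_l)=\sum_{ij}\pi_t(kl|ij)P_i\Pi_j$. It sends the law $\alpha_{i,t-1}O_{ij}$ to $\alpha_{i,t}O_{ij}$, and the law $\beta_{j,t-1}O_{ij}$ to $\beta_{j,t}O_{ij}$.

Run the chain $(i_t,j_t)$ from $\alpha_{i,0}O_{ij}$. Let $\ell_t=\log(\alpha_{i_t,t}/\beta_{j_t,t})$ and $X_t=\ell_t-\ell_{t-1}$. The two transport identities give

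$$\mathbb E\,\ell_t=D(\rho_t\|\sigma_t),\qquad\mathbb E\,e^{X_t}=1 .$$

In particular, $\mathbb E\sum_tX_t=-\delta$, where $\delta=D(\rho_0\|\sigma_0)-D(\rho_T\|\sigma_T)$.

For $z_t=\frac12+is_t$, define $\xi_\sigma=\rho_T^{1/2}V_{\sigma_{T-1}}(z_T)\cdots V_{\sigma_0}(z_1)$. Define $\xi_\rho$ in the same way, with $\rho_t$ replacing $\sigma_t$. Then

$$\xi_\rho^\dagger\xi_\rho=\rho_0,\qquad\xi_\sigma^\dagger\xi_\sigma=\mathcal R_1^{s_1}\cdots\mathcal R_T^{s_T}(\rho_T).$$

The operator $\xi_\rho^\dagger\xi_\sigma$ is obtained from $\rho_T=\sum_{kl}\alpha_{k,T}P_k\Pi_l$ by applying, for $t=T,\dots,1$, the maps

$$X\mapsto\rho_{t-1}^{1-z_t}\,\mathcal N_t^\dagger\big(\rho_t^{z_t-1}X\sigma_t^{-z_t}\big)\,\sigma_{t-1}^{z_t}.$$

Expand in the operators $P_i\Pi_j$ and apply Uhlmann's theorem:

$$F\big(\rho_0,\mathcal R_1^{s_1}\cdots\mathcal R_T^{s_T}(\rho_T)\big)\ge\operatorname{Re}\operatorname{Tr}\xi_\rho^\dagger\xi_\sigma=\operatorname{Re}\,\mathbb E\exp\sum_tz_tX_t . \tag{2}$$

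When all $s_t=0$, Jensen's inequality gives $F\ge e^{-\delta/2}$.

For the universal chain, average (2) over the independent angles. Their characteristic function is $(x/2)/\sinh(x/2)$. Concavity of fidelity gives $F\ge\mathbb E\prod_tg(X_t)$, where $g(x)=xe^x/(e^x-1)$. With $y=e^x-1$,

$$\frac{x}{e^x-1}=\int_0^1\frac{du}{1+uy}\ge\frac1{1+y/2}\ge e^{-y/2}.$$

Hence $\mathbb E\log g(X_t)\ge\mathbb EX_t$, and Jensen's inequality gives $F\ge e^{-\delta}$. Taking logarithms and averaging over labels proves both claims. ∎

## Appendix B. Failure of the universal-recovery chain

### B.1 The forward process on one copy

Let $n$ be large, $K=\lceil\log n\rceil$, $J=nK$, and $h=(\log4)/J$. Take an orthonormal basis $|0\rangle,e_1,\dots,e_n,f_1,\dots,f_n$, and set

$$\mathcal S=\operatorname{span}(e_1,\dots,e_n),\qquad v_k=k^{-1/2}\sum_{j\le k}e_j,\qquad P_k=|v_k\rangle\langle v_k| .$$

The process has $n$ stages. Stage $k$ consists of $J$ steps with Kraus operators

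$$1-(1-e^{-h/2})P_k,\qquad\sqrt{1-e^{-h}}\,|f_k\rangle\langle v_k| .$$

Thus $T=n^2K$. Let $\sigma$ be diagonal, with weight $4^{-k}/n$ on $e_k$ and the remaining weight on $|0\rangle$.

By induction, $v_k$ is an eigenvector of the evolving reference throughout stage $k$. Indeed, stage $k-1$ lowers the eigenvalue of $v_{k-1}$ to $4^{-k}/n$, which is also the eigenvalue of the untouched vector $e_k$.

Now evolve $\psi=v_n$. Put $\phi_0=\psi$, $\phi_k=(1-P_k/2)\phi_{k-1}$, and $\alpha_k=\langle v_k,\phi_{k-1}\rangle$. Then

$$\sqrt k\,\alpha_k=\tfrac12\sqrt{k-1}\,\alpha_{k-1}+n^{-1/2},\qquad\text{so}\qquad0\le\alpha_k\le2/\sqrt{kn}.$$

The final state is

$$\rho_T=|\phi_n\rangle\langle\phi_n|+\tfrac34\sum_k\alpha_k^2|f_k\rangle\langle f_k| .$$

Its leaked weight is $b=\frac34\sum_k\alpha_k^2\le3(1+\log n)/n$. Also $\langle\psi,\phi_n\rangle=\alpha_n/2\le1/n$.

The quantity $\operatorname{Tr}\rho_t\log\sigma_t$ does not increase over a stage. The population of $v_k$ is divided between $v_k$ and $f_k$, whose final reference eigenvalues are $\frac14$ and $\frac34$ of the initial eigenvalue of $v_k$. The other contributions are unchanged. Hence, with $h_2$ the binary entropy, the total relative-entropy loss of $\psi$ is at most

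$$S(\rho_T)\le h_2(b)+b\log n=O(\log^2n/n). \tag{3}$$

### B.2 The reverse chain on one copy

For a step in stage $k$, the map $\mathcal R^s$ acts on operators supported in $\mathcal S$ as conjugation by $e^{-ihsP_k}$. Indeed, its second Kraus operator vanishes on $\mathcal S$. The first is the identity on $\mathcal S\cap v_k^\perp$, and multiplies $v_k$ by $e^{-h/2}(e^{-h})^{-1/2+is}=e^{-ihs}$.

The chain therefore acts on $\mathcal S$ by the random unitary $\mathcal U=\prod_ke^{-i\Theta_kP_k}$. The $\Theta_k$ are independent and symmetric, with $\mathbb E\Theta_k^2=Jh^2/12\le1/J$. Consequently,

$$\|\mathbb E\,\mathcal U-1\|\le\sum_k(1-\mathbb E\cos\Theta_k)\le\frac1{2K},\qquad\mathbb E\|\mathcal U\phi_n-\phi_n\|^2\le\frac1K .$$

Let $\Pi$ project onto $\mathcal S\cap\psi^\perp$. The recovered state dominates $\mathbb E\,\mathcal U|\phi_n\rangle\langle\phi_n|\mathcal U^\dagger$, so its weight on $\Pi$ is at least

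$$1-b-2/n^2-2/K=1-o(1). \tag{4}$$

### B.3 Proof of the failure theorem

Fix $n$, take $M$ large, and put $p=K/M$. Consider the binary ensemble containing $|\psi\rangle\langle\psi|$ with probability $p$, and otherwise the state

$$\tau=\frac{\sigma-p|\psi\rangle\langle\psi|}{1-p}.$$

Its average is $\sigma$, and $D(\tau\|\sigma)=O_n(p^2)$. Take $M$ independent copies of this ensemble and apply each forward step to all copies. By (3), for sufficiently large $M$,

$$\Delta_{\rm tot}\le K\cdot O(\log^2n/n)+O_n(1/M)=O(\log^3n/n)=T^{-1/2+o(1)}.$$

Rotated Petz maps factor over tensor products. The marginal of the reverse chain on one copy is therefore the chain of B.2.

With probability at least $1-e^{-K}$, some copy starts in $\psi$. On that copy, the output satisfies (4). Every target state has weight at most $1/n$ on $\Pi$ in every copy. Such an output is thus at trace distance $1-o(1)$ from the entire support of $\mu_0$. ∎

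## Appendix C. Proofs for the recovery chain rule

### C.1 Properties of the clipped divergence

Alberti's (1983) formula, in additive form, states that $2F(\rho,\omega)=\inf_{Y>0}(\operatorname{Tr}\rho Y^{-1}+\operatorname{Tr}\omega Y)$. This gives the upper bound in (1). The functional defining $\mathsf B$ is concave and vanishes at $Y=1$. Evaluating it at $(1+Y)/2$ gives the lower bound.

Data processing follows from Choi's (1974) inequality $\Psi(Y)^{-1}\le\Psi(Y^{-1})$ for unital positive $\Psi$.

The support completion of Section 3 fixes $\rho'$. By data processing, we may therefore take $\omega$ to be supported on $\operatorname{supp}\sigma'$ and test operators to act on the supports. In C.2–C.4, we also assume $\operatorname{supp}\rho=\operatorname{supp}\sigma$.

### C.2 The two-boundary identity

Write

$$z_0=is,\qquad z_1=\tfrac12+is,\qquad w_0(s)=\frac\pi{\sinh^2\pi s},\qquad w_1(s)=\frac\pi{\cosh^2\pi s}.$$

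Suppose $G$ is analytic near the strip $0\le\operatorname{Re}z\le\frac12$, with polynomial growth, $G(0)=0$, and $G'(0)$ real. Then

$$G'(0)=\sum_{j=0,1}\int_{\mathbb R}w_j(s)\operatorname{Re}G(z_j)\,ds . \tag{5}$$

To see this, integrate $\pi^2G(z)/\sin^2\pi z$ around the strip, indenting at the origin, where the residue is $G'(0)$. Take real parts of the resulting formula for $G'(0)$, using $\operatorname{Re}G(is)=O(s^2)$.

For operators with the same domain and range as $U$, define

$$\langle A,A'\rangle_0=\operatorname{Tr}[\rho A^\dagger A'],\qquad\langle A,A'\rangle_1=\operatorname{Tr}[A^\dagger\rho'A'] .$$

Direct substitution shows that

$$\operatorname{Tr}[U^\dagger\rho'^{z_j}A\rho^{1-z_j}]=\langle V_\rho(z_j),A\rangle_j . \tag{6}$$

Both $V_\rho(z_j)$ and $V_\sigma(z_j)$ have $\|\cdot\|_j$-norm one. Set

$$e_j(s)=\tfrac12\|V_\rho(z_j)-V_\sigma(z_j)\|_j^2\le2 .$$

The function $f(z)=\operatorname{Tr}[U^\dagger\rho'^zV_\sigma(z)\rho^{1-z}]$ satisfies $f(0)=1$, $f'(0)=-\Delta(\rho)$, and $1-\operatorname{Re}f(z_j)=e_j(s)$. Applying (5) to $1-f$ gives the identity of Yang (2026, Theorem II.1):

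$$\Delta(\rho)=\sum_j\int w_je_j\,ds . \tag{7}$$

### C.3 The test-operator inequality

The weights in Section 4 come from the analytic function

$$\kappa(z)=\tan\frac{\pi z}2+\epsilon\Big(\tan^2\frac{\pi z}2+4z\Big).$$

We have $\tan(\pi z_0/2)=i\tanh(\pi s/2)$ and $\tan(\pi z_1/2)=\operatorname{sech}\pi s+i\tanh\pi s$. Therefore

$$w_0\operatorname{Re}\kappa(z_0)=-m_0,\qquad w_1\operatorname{Re}\kappa(z_1)=m_1,\qquad\kappa'(0)=M_1-M_0\ge\pi/2 . \tag{8}$$

Put $h_j(s)=|\kappa(z_j)|^2/|\operatorname{Re}\kappa(z_j)|$.

**Lemma 6.** *For every $Y_0\ge\frac12$,*

$$\operatorname{Tr}\rho'\big(\mathcal C^{\eta\dagger}Y_0\big)^{-1}-\operatorname{Tr}\rho Y_0^{-1}\le\frac2\pi\sum_j\int w_jh_je_j\,ds .$$

*Proof.* Define

$$Y=(1-q)\sum_{k\ge0}q^k(\bar{\mathcal N}^\dagger\bar{\mathcal R}^\dagger)^kY_0,\qquad Y_1=\bar{\mathcal R}^\dagger Y=\mathcal C^{\eta\dagger}Y_0 .$$

Both are at least $\frac12$, and

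$$M_1Y=(M_1-M_0)Y_0+M_0\bar{\mathcal N}^\dagger Y_1 . \tag{9}$$

Let $Z_0,Z,Z_1$ be the inverses of $Y_0,Y,Y_1$, and put

$$\Gamma(z)=V_\sigma(z)Z-Z_1V_\sigma(z),\qquad H(z)=\operatorname{Tr}[U^\dagger\rho'^z\Gamma(z)\rho^{1-z}].$$

*Step 1: a balance identity.* We have $H(0)=\operatorname{Tr}\rho Z-\operatorname{Tr}\rho'Z_1$. By (6),

$$H(z_j)=\langle V_\sigma,\Gamma\rangle_j+\langle V_\rho-V_\sigma,\Gamma\rangle_j .$$

The first term is real on both boundaries:

$$\langle V_\sigma,\Gamma\rangle_0=\operatorname{Tr}\rho(Z-\mathcal N^{s\dagger}Z_1),\qquad\langle V_\sigma,\Gamma\rangle_1=\operatorname{Tr}\rho'(\mathcal R^{s\dagger}Z-Z_1).$$

Apply (5) to $\kappa H$ and use (8):

$$(M_1-M_0)H(0)=-M_0\operatorname{Tr}\rho(Z-\bar{\mathcal N}^\dagger Z_1)+M_1\operatorname{Tr}\rho'(\bar{\mathcal R}^\dagger Z-Z_1)+\mathrm{Err}. \tag{10}$$

By Cauchy–Schwarz,

$$|\mathrm{Err}|\le\sum_j\int w_j|\kappa(z_j)|\sqrt{2e_j}\,\|\Gamma(z_j)\|_j\,ds .$$

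*Step 2: recovery controls $\Gamma(z_1)$.* Expanding and using $\bar{\mathcal R}^\dagger Y=Y_1$ gives

$$\int m_1\operatorname{Tr}_E[\Gamma(z_1)Y\Gamma(z_1)^\dagger]\,ds=M_1(\bar{\mathcal R}^\dagger Z-2Z_1+Z_1Y_1Z_1)=M_1(\bar{\mathcal R}^\dagger Z-Z_1).$$

Since $Y\ge\frac12$,

$$M_1\operatorname{Tr}\rho'(\bar{\mathcal R}^\dagger Z-Z_1)\ge\tfrac12\int m_1\|\Gamma(z_1)\|_1^2\,ds . \tag{11}$$

*Step 3: re-noising controls $\Gamma(z_0)$.* Since $(Z-Z_0)Y_0(Z-Z_0)\ge0$, we have $ZY_0Z\ge2Z-Z_0$. Together with (9), this gives

$$\begin{aligned}\int m_0\,\Gamma(z_0)^\dagger Y_1\Gamma(z_0)\,ds&=M_0\big[Z(\bar{\mathcal N}^\dagger Y_1)Z-2Z+\bar{\mathcal N}^\dagger Z_1\big]\\&\le(M_1-M_0)(Z_0-Z)-M_0(Z-\bar{\mathcal N}^\dagger Z_1).\end{aligned}$$

Since $Y_1\ge\frac12$,

$$(M_1-M_0)\operatorname{Tr}\rho(Z_0-Z)-M_0\operatorname{Tr}\rho(Z-\bar{\mathcal N}^\dagger Z_1)\ge\tfrac12\int m_0\|\Gamma(z_0)\|_0^2\,ds . \tag{12}$$

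*Step 4: absorbing the error.* Add $(M_1-M_0)\operatorname{Tr}\rho(Z_0-Z)$ to both sides of (10). Insert (11) and (12), then complete the square:

$$\begin{aligned}(M_1-M_0)(\operatorname{Tr}\rho Z_0-\operatorname{Tr}\rho'Z_1)&\ge\sum_j\int w_j\Big(\tfrac12|\operatorname{Re}\kappa|\,\|\Gamma\|_j^2-|\kappa|\sqrt{2e_j}\,\|\Gamma\|_j\Big)ds\\&\ge-\sum_j\int w_jh_je_j\,ds .\end{aligned}$$

Finally, $M_1-M_0\ge\pi/2$. ∎

### C.4 A bound for weak forward steps

**Lemma 7.** *For an ensemble with average $\sigma$, let $e_{j,x}$ be the function $e_j$ associated with $\rho_x$. Then $\sum_xp_xe_{j,x}(s)\le64a(1+|s|)^2$.*

*Proof.* Work in the full space. Choose a unit vector $\xi\in E$ such that $U_0=1\otimes|\xi\rangle$ satisfies $\operatorname{Tr}\sigma U_0^\dagger U=\sqrt{1-a}$. The function $\nu(\tau)=\|(U-U_0)\tau^{1/2}\|_2^2$ is linear in $\tau$, and $\nu(\sigma)\le2a$.

Uhlmann's theorem gives $F(\tau,\tau')\ge1-\nu(\tau)/2$. Hölder's inequality gives $F(\tau,\tau')^2\le\operatorname{Tr}\tau^{1/2}\tau'^{1/2}$. Hence $\|\tau^{1/2}-\tau'^{1/2}\|_2^2\le2\nu(\tau)$.

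The function $x\mapsto x^{1+2is}$ is $(1+2|s|)$-Lipschitz on $[0,\infty)$, and scalar Lipschitz bounds carry over to the Hilbert–Schmidt norm. Therefore

$$\|U\tau^{\frac12+is}-U_0\tau'^{\frac12+is}\|_2\le\sqrt{\nu(\tau)}+(1+2|s|)\sqrt{2\nu(\tau)} .$$

The left side equals $\|V_\tau(z_1)-U_0\|_1$, with the seminorm weighted by $\tau$. The quantity $\|V_\tau(z_0)-U_0\|_0$ exceeds it by at most $\|\tau^{1/2}-\tau'^{1/2}\|_2$. So both are at most $4(1+|s|)\sqrt{\nu(\tau)}$.

Now use $e_{j,x}\le\|V_{\rho_x}-U_0\|_j^2+\|V_\sigma-U_0\|_j^2$, with seminorms weighted by $\rho_x$. The squared seminorms are linear in the weighting state. Each term therefore averages to at most $16(1+|s|)^2\nu(\sigma)$. ∎

### C.5 Proof of the chain-rule theorem

Let $L=1/(4\epsilon)=3+\frac14\log(1/\eta)$.

On the left boundary, put $y=\tanh(\pi|s|/2)$. Then $|s|/y\le|s|+2/\pi$, so $|\kappa|\le y[1+4\epsilon(1+|s|)]$, while $|\operatorname{Re}\kappa|=\epsilon y^2$. On the right boundary, $|\kappa|\le1+4\epsilon(1+|s|)$ and $\operatorname{Re}\kappa\ge\epsilon$. Thus, with $u=\max\{0,1+|s|-L\}$,

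$$h_j(s)\le4L\Big(1+\frac{1+|s|}L\Big)^2\le16L+16u+2u^2 .$$

By (7), the term $16L$ contributes at most $(32/\pi)L\,\Delta(\rho)\le c_\eta\Delta(\rho)$ to the bound in Lemma 6.

For the remaining terms, suppose $e_j\le64b(1+|s|)^2$. This holds for each state with $b=1$. By Lemma 7, it holds on average with $b=a$. Where $u>0$, we have $|s|\ge2$ and $w_0+w_1\le9\pi e^{-2\pi|s|}$. These terms contribute at most

$$2304\,b\,e^{-2\pi(L-1)}\int_0^\infty(16u+2u^2)(L+u)^2e^{-2\pi u}\,du\le2304\,b\,L^2e^{-2\pi(L-1)}\le b\eta .$$

The first inequality uses $(16u+2u^2)(1+u/L)^2\le16ue^u$. The second uses $L^2e^{-2\pi(L-1)}\le9e^{-4\pi}\eta$.

With $Y_1=\mathcal C^{\eta\dagger}Y_0\ge\frac12$, we obtain

$$2-\operatorname{Tr}\rho Y_0^{-1}-\operatorname{Tr}\mathcal C^\eta(\omega)Y_0\le2-\operatorname{Tr}\rho'Y_1^{-1}-\operatorname{Tr}\omega Y_1+c_\eta\Delta(\rho)+\eta .$$

The ensemble version allows a different $Y_0$ for each label and has $\eta a$ in place of $\eta$.

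To remove the support assumption, replace each $\rho$ by $(1-\theta)\rho+\theta\sigma$ and let $\theta\to0$ with the test operators fixed. This leaves $\sigma$ and $\mathcal C^\eta$ unchanged. Taking suprema over the test operators proves Theorem 3. ∎

### C.6 Proof of the block and endpoint corollary

For $\eta=\Delta_t/(\Delta_t+a_t)$, the added cost in Theorem 3(2) is at most $\Phi(\Delta_t,a_t)$. When $\Delta_t=0$, the same holds by lower semicontinuity of $\mathsf B$.

Iterate from $\mathsf B(\rho_{x,t},\rho_{x,t})=0$. The function $\Phi$ is concave and homogeneous of degree one, hence superadditive. With (1), this proves the block bound.

For the endpoint bound, couple $\mu_0$ with the image of $\mu_T$ by the label, and use $\frac12\|\rho-\omega\|_1\le\sqrt{2(1-F)}$ and Jensen's inequality. The composed channel contracts trace distance, so replacing $\mu_T$ by $\nu_T$ costs at most $W_{1,\rm tr}(\mu_T,\nu_T)$.

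Finally, $a_t\le\frac12\|\mathcal N_t-\mathrm{id}\|_\diamond$. Integrating the Lindblad equation bounds this by $\frac12\int\|\mathcal L_\tau\|_\diamond\,d\tau$ over step $t$. ∎

## Appendix D. Proof of the optimal-cost theorem

The upper bound is $\mathsf c\le\Phi(\delta,1)$, since $\Phi$ is nondecreasing in both arguments.

### D.1 The classical case

Use the Bayes channel of $\sigma$. By pinching, test operators may be taken diagonal. For an output symbol, let $P$ and $P_\sigma$ be the posteriors under $\rho$ and $\sigma$. Jensen's inequality and the Gibbs variational principle give

$$\mathbb E_PY^{-1}\ge e^{-\mathbb E_P\log Y}\ge\frac{e^{-D(P\|P_\sigma)}}{\mathbb E_{P_\sigma}Y}\ge\frac1{\mathbb E_{P_\sigma}Y}-2D(P\|P_\sigma).$$

The posterior divergences average to $\Delta(\rho)$ under $\rho'$. Taking suprema as in C.5 gives $\mathsf c\le2\Delta$.

### D.2 A sharply peaked rational function

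We use a Chebyshev–Markov rational function (see Borwein and Erdélyi, 1995). Let $n\ge8$, put $y_k=1+k/n$ for $1\le k\le n$, and define

$$\vartheta(t)=2\sum_k\arctan(t/y_k).$$

We have $\vartheta'\le2n$ everywhere and $\vartheta'\ge2n/5$ on $[1,2]$. So $\cos\vartheta(t_0)=0$ for some $t_0\in[1,2]$. Put $u_0=t_0^2$. The identity

$$\cos\vartheta(t)=\frac{\prod_k(y_k+it)^2+\prod_k(y_k-it)^2}{2\prod_k(y_k^2+t^2)}$$

shows that, for some real coefficients $c_k$,

$$g(u):=\frac{\cos\vartheta(\sqrt u)}{u-u_0}=\sum_k\frac{c_k}{u+y_k^2}.$$

For $u\ge0$, we have $|g(u)|\le\min\{2n,1/|u-u_0|\}$. Hence

$$|g(u_0)|=\frac{\vartheta'(t_0)}{2t_0}\ge\frac n{10},\qquad\int_0^\infty g^2\,du\le8n . \tag{13}$$

Moreover,

$$\prod_{l\ne k}|y_l^2-y_k^2|\ge(2/n)^{n-1}(k-1)!\,(n-k)!\ge n!/n^n\ge e^{-n}.$$

Taking residues gives $|c_k|\le(16e)^n$. Thus $\zeta:=1/(n\|c\|^2)\ge e^{-11n}$.

### D.3 The ensemble and its information loss

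On $\mathbb C^n$, let $\Sigma=\operatorname{diag}(y_k^2)$, $v=c/\|c\|$, and $j=n^{-1/2}(1,\dots,1)$. Adjoin two levels $|0\rangle$ and $|*\rangle$, and define

$$S_0=u_0|0\rangle\langle0|\oplus\Sigma\oplus|*\rangle\langle*|,\qquad X=|v\rangle\langle0|+|0\rangle\langle v|,\qquad\rho_\pm=\frac{S_0\pm\theta X}{N}.$$

Here $N=\operatorname{Tr}S_0\le5n$ and $0<\theta\le\frac12$.

Let $\mathcal N$ have Kraus operators $1-|*\rangle\langle*|$ and $|j\rangle\langle*|$. It fixes $X$ and sends $S_0$ to $S_1=u_0|0\rangle\langle0|\oplus(\Sigma+jj^\dagger)$. Set

$$f_0(u)=\langle v,(\Sigma+u)^{-1}v\rangle,\qquad f_1(u)=\langle v,(\Sigma+jj^\dagger+u)^{-1}v\rangle .$$

The Sherman–Morrison formula gives

$$f_0(u)-f_1(u)=\frac{\zeta g(u)^2}{1+\langle j,(\Sigma+u)^{-1}j\rangle}\in\big[\tfrac12\zeta g(u)^2,\ \zeta g(u)^2\big]. \tag{14}$$

On their supports, $S_0$ and $S_1$ have spectra in $[1,5]$. The operator $X$ has rank two and norm one. All remainder constants below are therefore absolute.

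The second-order expansion of relative entropy reads

$$D(S_i\pm\theta X\|S_i)=\frac{\theta^2}2\int_0^\infty\operatorname{Tr}\big[(X(S_i+u)^{-1})^2\big]du+O(\theta^3)=\theta^2\int_0^\infty\frac{f_i(u)}{u_0+u}\,du+O(\theta^3).$$

By (13) and (14), the equiprobable ensemble $\{\rho_\pm\}$ has loss

$$\Delta\le\frac{\theta^2}N\big(8n\zeta+O(\theta)\big). \tag{15}$$

### D.4 The cost of an arbitrary recovery channel

Give the recovery channel the same input $\omega_\pm=S_1/N$ for both labels, and call its output $\tau$.

Let $A_0$ and $A_1$ be obtained from $X$ by replacing $v$ with $(\Sigma+u_0)^{-1}v$ and $(\Sigma+jj^\dagger+u_0)^{-1}v$, respectively. Then

$$A_iS_i+S_iA_i=X,\qquad\|A_i\|\le\tfrac12,\qquad\operatorname{Tr}XA_i=2\operatorname{Tr}S_iA_i^2=2f_i(u_0).$$

The test operators $1\pm\theta A_0$ average to the identity, so the dependence on $\tau$ cancels:

$$\tfrac12\sum_\pm\mathsf B(\rho_\pm,\tau)\ge1-\tfrac12\sum_\pm\operatorname{Tr}\rho_\pm(1\pm\theta A_0)^{-1}=\frac{\theta^2}N\big(f_0(u_0)+O(\theta)\big). \tag{16}$$

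To bound the inherited error, use the Bures metric on positive operators. It is the minimum of $\|G-G'\|_2$ over factorizations of the two operators as $GG^\dagger$ and $G'G'^\dagger$. The operator

$$(1\pm\theta A_1)S_1(1\pm\theta A_1)=S_1\pm\theta X+\theta^2A_1S_1A_1$$

is within $\theta\sqrt{f_1(u_0)}$ of $S_1$. It is also within $O(\theta^2)$ of $S_1\pm\theta X$, because the square root is Lipschitz on $[\frac12,\infty)$. Therefore

$$\mathsf B(\rho_\pm',\omega_\pm)\le2\big(1-F(\rho'_\pm,\omega_\pm)\big)\le\frac{\theta^2}N\big(f_1(u_0)+O(\theta)\big). \tag{17}$$

By (13) and (14), $f_0(u_0)-f_1(u_0)\ge n^2\zeta/200$. For large $n$ and $\theta\le\zeta$, equations (15)–(17) give

$$\Delta\le\frac{9n\zeta\theta^2}N,\qquad\mathsf c\ge\frac{n^2\zeta\theta^2}{225N}.$$

Given small $\delta$, choose $n=\lfloor\log(1/\delta)/34\rfloor$ and $\theta^2=\delta N/(9n\zeta)$. Then $\theta^2\le e^{-23n}\le\zeta^2$, so $\Delta\le\delta$ and $\mathsf c\ge n\delta/2025$. By (1), both (16) and (17) remain valid with $2(1-F)$ in place of $\mathsf B$. ∎

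## Appendix E. Scope and limitations

Theorem 5 establishes optimality of the one-step chain rule in Bures geometry. We do not prove that the logarithm in Corollary 4 is necessary for every memoryless chain, and an argument that does not telescope might remove it.

The constants are not optimized, and Corollary 4 is informative only for blocks with small information loss. Theorem 1 has no such restriction.

The guarantees concern averaged channels. They do not supply the stochastic coverage that Qian et al. identify as a separate requirement. We make no claim that $\mathcal C^\eta$ can be implemented efficiently.
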